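# The Cost of Contention in Multi-Play Bandits with Scarce Shareable Arm Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-play bandits with scarce shareable arm capacities, $N$ plays are divided in each time slot among $K$ arms whose unknown capacities sum to at most $N$. The budget does not constrain the optimal action, which fills every arm. It does constrain learning, because a capacity shows only when its arm is overloaded. We ask what this contention costs. The answer is $L_K=\log K/\log\log K$ time slots, and this cost adds to the cost of noise. 1) *Sample complexity:* identifying all capacities takes $\Theta\big(L_K+\frac{\sigma^2}{\mu^2}\log\frac K\delta\big)$ slots, and $(1+o(1))L_K$ slots without noise. 2) *Regret lower bounds:* every algorithm loses $\Omega(NL_K)$ on some instance, even with exact feedback. 3) *Optimal exploration:* for all $N\ge2K$ and all $T,\sigma$, the minimax regret is $\Theta\big(\min\{NT,\ \sigma K\sqrt T+NL_K\}\big)$, with universal constants. Without noise, the bound $(1+o(1))NL_K$ extends to every convex packing constraint, so a single budget is asymptotically the hardest case.

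## 1 Introduction

Multi-play bandits with shareable arm capacities (Wang et al., 2022) allow several plays to use the same arm. Arm $k$ serves at most $m_k$ of them and earns a mean reward $\mu_k$ for each play served. Anonymous (n.d.) studies the scarce regime $M:=\sum_k m_k\le N$, with a cost $c$ per play and the reward

$$\mu_k\min\{a_k,m_k\}+\text{($\sigma$-sub-Gaussian noise)}$$

for $a_k$ plays. For $\mu_k\le1$, the sample complexity and worst-case regret bounds stated there are:

$$\text{Sample complexity of one arm: }\ \Theta(\sigma^2\mu_k^{-2}\log\delta^{-1}),\tag{1}$$

$$\text{Regret lower bound: }\ \Omega(\sigma\sqrt{KT}),\tag{2}$$

$$\text{Regret upper bound: }\ O\big(\sigma\sqrt{M^3NT\log T}+KM+cK^2N\big).\tag{3}$$

In (1), one arm has the whole budget to itself. With $K$ arms, the plays that overload one arm are unavailable to the others. The algorithm `PC-CapUL` behind (3) has a priority rule for this conflict. The lower bounds do not register the conflict: they vanish when $\sigma=0$.

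We therefore ask: **how much harder is it to learn the capacities because the arms draw on one budget?**

The question is already present without noise. If every arm had its own $N$ plays, two slots would suffice, one with a single play and one with $N$. With a shared budget, overloading the arms in turn takes $K$ slots. We show that the truth is $\log K/\log\log K$, and we determine how this cost combines with noise.

**Application.** Consider a router that sends $N$ queries per slot to $K$ model servers of unknown throughput. It has no test traffic, so it can load-test a server only by diverting real queries. Our results give the worst-case length and cost of its warm-up.

### 1.1 Main Results and Contributions

**Sample complexity.** With all means at least $\mu$, our algorithm `RampInfCap` identifies every capacity in $(1+o(1))L_K+O(\sigma^2\mu^{-2}\log(K/\delta))$ slots (Theorem 2). Both terms are necessary, and so is the leading constant $1$, even for randomized algorithms (Theorem 1). Neither $N$ nor the capacities appear in the bound.

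**Regret lower bounds.** One arm can hold almost all the spare capacity and stay hidden for $(1-o(1))L_K$ slots. This forces regret $\Omega(N\min\{T,L_K\})$ at every noise level (Theorem 3). We also raise (2) to order $\sigma K\sqrt T$ (Theorem 4).

**Optimal exploration.** Our algorithm `ClimbTrim` has regret $O(\sigma K\sqrt T+NL_K)$ (Theorem 5). Compared with (3), the noise term has no dependence on $M$, $N$ or $\log T$, and the horizon-free term is less than $N\log K$ in order. Together with the lower bounds, this determines the minimax regret up to a universal constant. Theorem 6 treats general constraints without noise.

## 2 Related Work

Wang et al. (2022) introduced the model and the estimation of a capacity as a ratio of saturated reward to unit reward. Anonymous (n.d.) introduced the version studied here. That work showed that sampling close to the capacity removes $m_k$ from the one-arm sample complexity, and `RampInfCap` uses both ideas. Li et al. (2025) is a published treatment of the same setting. We had only its abstract, so (1)–(3) are quoted from the manuscript.

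Capped linear returns also appear in Lattimore et al. (2014) and Dagan & Crammer (2018), with Bernoulli feedback and a known cap on the reward. The scaling $K\sqrt T$ is familiar from other allocation models. For example, Bachoc et al. (2025) prove it up to logarithms for known response curves with unknown weights. Kandasamy et al. (2020) learn demands under fairness requirements, and their efficiency loss with deterministic feedback is linear in the number of users. What is new here is the contention term and the fact that it is additive.

The rate $\log n/\log\log n$ is known in non-clairvoyant scheduling. Robert & Schabanel (2007) show that equal splitting is $(1+o(1))\ln n/\ln\ln n$-competitive for makespan, and give a randomized lower bound with constant $1/4$. Their jobs accumulate work and pass through hidden phases, whereas our arms are static and noisy. Their result is the closest analogue of ours that we know.

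We borrow several standard tools: work-and-depth accounting for greedy schedules (Brent, 1974), scaling for separable allocation (Hochbaum, 1994), and interval shrinking for convex bandits (Agarwal et al., 2011). We also use horizon-dependent confidence levels (Audibert & Bubeck, 2009) and $\alpha$-fair allocations (Mo & Walrand, 2000).

## 3 Model & Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal. The notation $o(1)$ refers to $K\to\infty$, uniformly in all other parameters. Let $L_K=\log K/\log\log K$ for $K\ge16$, and $L_K=1$ otherwise. Fix a power of two $b=b_K\ge2$ of order $\log K/(\log\log K)^2$ as $K\to\infty$. Then

$$b=o(L_K),\qquad \log_bK=(1+o(1))L_K.\tag{4}$$

An instance has positive integer capacities with $M=\sum_km_k\le N$, and means with $0\le c<\mu_k\le1$. Put $r_k(a)=\mu_k\min\{a,m_k\}$.

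In slot $t\in[T]$, the learner chooses nonnegative integers $a_{k,t}$ with $\sum_ka_{k,t}\le N$. It observes $r_k(a_{k,t})+\xi_{k,t}$ for every $k$. The noise variables $\xi_{k,t}$ are independent, centered and $\sigma$-sub-Gaussian. The learner knows $K,N,T,c,\sigma$ and may randomize.

The expected utility $\sum_k(r_k(a_k)-ca_k)$ is maximized at $a=m$, so the regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\sum_{k=1}^K\Big[(\mu_k-c)(m_k-a_{k,t})_++c\,(a_{k,t}-m_k)_+\Big].\tag{5}$$

We call the two terms the *shortfall* and the *overflow*. Always $\mathrm{Reg}(T)\le NT$. The minimax regret is

$$\mathrm{Reg}^*(K,N,T,\sigma)=\sup_{c}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\mathrm{Reg}(T).$$

## 4 Sample Complexity of Estimating All Arm Capacities

### 4.1 Sample Complexity Lower Bound

**Theorem 1.** *Let $N\ge2K$ and $\delta\le1/4$. Suppose that an algorithm uses at most $n$ slots and outputs $(m_1,\dots,m_K)$ with probability at least $1-\delta$ on every instance with all means equal to $\mu$ and noise $\mathcal N(0,\sigma^2)$. Then*

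$$n\ge\max\Big\{(1-o(1))L_K,\ \frac{2\sigma^2}{\mu^2}\log\frac K{8\delta}\Big\}.$$

**Remark.** The first bound hides one large arm among decoys whose capacities have a tail proportional to $1/x$. A learner that quickly raises the load on the large arm must do the same for the decoys that look like it, and it cannot afford to. The hard instances have $M\le K+o(N)$, so the cost persists when the budget is much larger than the total capacity.

### 4.2 Sample Efficient Algorithm

Suppose that $\min_k\mu_k\ge\mu$ for a known $\mu$. To *probe* an arm at $(z,n)$ is to give it $z$ plays in $n$ slots, not necessarily consecutive, and average its rewards. Define

$$s=\log_2b,\qquad n_0=1+\Big\lfloor\frac{2\cdot10^4\sigma^2}{\mu^2}\log\frac{16K}\delta\Big\rfloor,$$

$$z_i=\min\{N,2^i\lfloor N/K\rfloor\},\qquad n_i=\lceil2^{-3i/2}n_0\rceil\qquad(i\ge0).$$

**Algorithm 1: `RampInfCap`.** Each arm $k$ runs the following steps.

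1. Probe at $(1,n_0)$ to obtain $\tilde\mu_k$.
2. Call an index $i$ *high* if $z_i=N$ (no probe is needed), or if a probe at $(z_i,n_i)$ returns less than $\tilde\mu_kz_i/2$. Examine $i=0,s,2s,\dots$ until one is high. Then examine the indices skipped in the last jump, in increasing order, until one is high or none remain. Let $u_k=z_i$ for the smallest high index found.
3. Probe at $(u_k,n_0)$ to obtain $\hat v_k$.
4. Set $y_k=\lceil\hat v_k/(2\tilde\mu_k)\rceil$, clipped to $[N]$. Probe at $(y_k,n_0)$ to obtain $\hat r_k$. Output the integer nearest to $y_k\hat v_k/\hat r_k$.

In each slot, serve the arms' requests in decreasing order of size until one does not fit.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 outputs all capacities correctly, assigns $O((b+n_0)N)$ plays in total, and finishes within*

$$\log_bK+O(b+n_0)=(1+o(1))L_K+O\Big(\frac{\sigma^2}{\mu^2}\log\frac K\delta\Big)$$

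*slots. If $\sigma=0$, this holds surely and $\mu$ need not be known.*

**Remark.** Stopping the algorithm at this deadline matches Theorem 1 up to a constant factor for $\delta\le1/16$. The two costs add because larger probes need fewer repetitions.

## 5 Regret Lower Bounds and an Optimal Algorithm

### 5.1 Regret Lower Bounds

**Theorem 3.** *Let $N\ge2K$, $c\in[0,1)$ and $\sigma\ge0$. For every algorithm there is an instance with $\mu_1=\dots=\mu_K=1$ on which*

$$\mathrm{Reg}(T)\ge(1-o(1))(1-c)(N-K)\min\{T,L_K\}.$$

**Remark.** The constant is sharp. For $\sigma=0$, run Algorithm 1 and then play its output. By Theorem 2, the shortfall is at most $(1+o(1))(1-c)NL_K$ and the overflow is $O(cbN)$. So for fixed $c$ and $T\ge L_K$, the noiseless minimax regret is $(1+o(1))(1-c)NL_K$ as $K$ and $N/K$ tend to infinity.

By comparison, `PC-CapUL` gives each arm a single play in $K-1$ of its first $K$ slots. Its worst-case regret is therefore $\Omega(NK)$ even without noise.

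**Theorem 4.** *For $N\ge2K$,*

$$\mathrm{Reg}^*(K,N,T,\sigma)=\Omega\big(\min\{NT,\ \sigma K\sqrt T+NL_K\}\big).$$

### 5.2 Efficient Exploration Algorithm

Identifying every capacity first is too expensive when some means are small. `ClimbTrim` explores an arm only when its mean justifies the plays involved. It has four components.

**(1) Reservations.** Arm $k$ keeps integers $1\le\ell_k\le u_k$ and always receives between $\ell_k$ and $u_k$ plays. The algorithm maintains $\sum_ku_k\le N$. Write

$$w_k=u_k-\ell_k,\qquad R=N-\sum_k\ell_k.$$

Since $M\le N$, the observable *residual* $R$ bounds the capacity still to be found, as long as the $\ell_k$ are valid lower bounds.

**(2) A falling price.** An arm is first *asleep*, then *climbing*, then *trimming*. Arms in the last two states are *awake*. Each sleeping arm receives $\rho$ plays and wakes when its reward is large compared with a price $\lambda$. It then records that price as $p_k$.

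**(3) Asynchronous search.** A climbing arm multiplies its step by $b$ until it passes its capacity. A trimming arm shrinks its reservation and releases plays to the others. Each arm works at its own pace.

**(4) Short tests.** For $\sigma>0$, put

$$\varepsilon=\sigma/\sqrt T,\qquad n(\theta)=\lceil T(\varepsilon/\theta)^{3/2}\rceil.$$

A *test with step $d$* on arm $k$ sets $y=\ell_k+d-1$ and $\theta=p_kd$. It plays $y$ and then $y+d$, for at most $n(\theta)$ consecutive pairs of slots, and sums the second reward minus the first. It answers YES as soon as the sum reaches $n(\theta)\theta/2$, and NO if this never happens. An arm that is not in a test receives $u_k$ plays.

**Algorithm 2: `ClimbTrim`.** Set $\lambda=1$, and let $\rho$ be the largest power of two not exceeding $N/K$. All arms start asleep with $(\ell_k,u_k)=(1,\rho)$. Start a *screening*, which is a block of $n(\lambda\rho)$ slots. Between consecutive slots, do the following in order.

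1. **Apply the tests that just ended.** After YES, set $\ell_k\leftarrow y+1$, and also set $u_k\leftarrow\ell_k$ if the arm is climbing. After NO, set $u_k\leftarrow y+d-1$; the arm is trimming from then on.
2. **Wake arms if a screening just ended.** Wake each sleeping arm whose average reward in the screening is at least $2\lambda\rho$. If $\lambda\le c$, wake all of them. A woken arm sets $p_k=\lambda$ and starts climbing.
3. **Start tests.** Go through the awake arms that are not in a test.
   - A climbing arm uses $d=\lceil\rho/2\rceil$ for its first test. Later it uses $d=\min\{bd',\ \rho+\lfloor R/8\rfloor\}$, where $d'$ is its previous step. If setting $u_k\leftarrow\ell_k+2d-1$ keeps $\sum_ju_j\le N$, it does so and starts the test. Otherwise it is *blocked* for this slot.
   - A trimming arm uses $d=\lceil w_k/3\rceil$ and starts the test if $p_kd\ge\varepsilon$.
4. **Rescale if no screening is in progress.** If $R<8K(\rho-1)$, halve $\rho$ and set $u_k\leftarrow\rho$ for the sleeping arms. Otherwise, if no arm is climbing and $\lambda>c$, halve $\lambda$. If either was halved, start a new screening.

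Tests continue during screenings. If $\sigma=0$, run the algorithm with $\sigma=1/\sqrt T$.

**Theorem 5.** *On every instance, and for every $c$, Algorithm 2 satisfies*

$$\mathrm{Reg}(T)=O\big(\sigma K\sqrt T+NL_K\big).$$

*Consequently, for all $N\ge2K$, $T\ge1$ and $\sigma\ge0$,*

$$\mathrm{Reg}^*(K,N,T,\sigma)=\Theta\big(\min\{NT,\ \sigma K\sqrt T+NL_K\}\big).$$

**Remark.** Contention dominates the worst-case regret until $T$ is of order $(NL_K/(\sigma K))^2$. The proof allows tests to fail and charges each failure its expected damage. This avoids a union bound over arms and slots, and the logarithms that would come with it.

## 6 General Constraints

A deployment may have several overlapping budgets, for example one per region and one per provider. Let plays be divisible, and let actions lie in a known set $P\subset\mathbb R_{\ge0}^K$. Assume that $P$ is compact, convex and down-closed, meaning that $0\le a'\le a\in P$ implies $a'\in P$. Scarcity now means $m\in P$. Put $N=\max_{a\in P}\|a\|_1$.

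**Theorem 6.** *Let $\sigma=0$ and let the means be known. For every such $P$, a deterministic algorithm has $\mathrm{Reg}(T)\le(1+o(1))NL_K$ for all $m\in P$ and all $T$.*

**Remark.** The bound does not depend on the number or shape of the constraints. The algorithm divides the remaining room $\alpha$-fairly, with $\alpha$ slightly larger than $1/\log K$. Theorem 3 also holds for divisible plays (see Lemma 1). So at $c=0$, a single budget is asymptotically the hardest constraint.

## 7 Conclusion

Sharing one budget costs $\log K/\log\log K$ time slots. This cost adds to the cost of noise, both in sample complexity and in minimax regret. Three limitations remain. Algorithm 2 uses the horizon. The leading constant of the minimax regret is determined only without noise. We have not proved a noisy version of Theorem 6.

## A Technical Proofs

We use two standard facts. First, if $S_i$ are the partial sums of $j$ noise values, taken with fixed signs at times determined by the past, then Doob's inequality gives

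$$\mathbb P\Big(\max_{i\le j}S_i\ge x\Big)\le e^{-x^2/(2j\sigma^2)}\qquad(x>0).\tag{6}$$

Second, $\mathbb P_1(A)+\mathbb P_2(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1,\mathbb P_2)}$ for every event $A$ (Lattimore & Szepesvári, 2020, Theorem 14.2).

### A.1 Sample Complexity Proofs

Let $K$ be large and $N\ge2K$. Set

$$\omega=\log\log K,\quad q=\omega^2\log K,\quad\gamma=\frac N{qK},\quad h=\Big\lfloor\frac{\log K}{\log(1+q)+\sqrt\omega}\Big\rfloor=(1-o(1))L_K.$$

Draw independent $X_1,\dots,X_K\in[N]$ with $\mathbb P(X_k\ge x)=\min\{1,\gamma/x\}$ for integers $1<x\le N$. Independently draw $J$ uniformly from $[K]$. Let $I(G)$ have equal means, $m_J=G$, and $m_k=X_k$ for $k\ne J$.

An algorithm assigns a feasible action to every history, so it can be run even if the capacities sum to more than $N$. We couple all runs by using the same noise and internal randomness.

**Lemma 1.** *For every algorithm, the following hold together with probability $1-o(1)$:*

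1. *$\sum_k(X_k-1)\le N/\omega$.*
2. *The first $h$ slots on $I(G)$ are the same for all $G\ge N/q$, and arm $J$ receives at most $N/q$ plays in each of them.*

**Proof.** We have

$$\mathbb E[X_k-1]\le\int_0^N\min\{1,\gamma/x\}\,dx=\gamma(1+\log(qK))\le\frac{2N}{K\omega^2}.$$

By Markov's inequality, item 1 fails with probability at most $2/\omega$.

Let run $0$ use the capacities $X$. Let run $k$ use the same capacities with $X_k$ replaced by $N$. Write $a^{(k)}_t$ for the number of plays given to arm $k$ in slot $t$ of run $k$, and put

$$z^{(k)}_t=\max\{\gamma,a_1^{(k)},\dots,a_t^{(k)}\}.$$

If $X_k\ge a_s^{(k)}$ for all $s<t$, then runs $0$ and $k$ have the same history before slot $t$ and choose the same action in it. Run $k$ is independent of $X_k$. Given run $k$, this event therefore has probability at least $\gamma/z_{t-1}^{(k)}$. Hence

$$\mathbb E[a_{k,t}\text{ in run }0]\ge\gamma\,\mathbb E\big[a_t^{(k)}/z_{t-1}^{(k)}\big].$$

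The left sides sum over $k$ to at most $N$. Writing $z_t=z_t^{(J)}$, we obtain

$$\mathbb E[z_t/z_{t-1}]\le1+N/(K\gamma)=1+q.$$

Let $Y=\sum_{t\le h}z_t/((1+q)z_{t-1})$, so that $\mathbb EY\le h$. Since $\log x\le x$,

$$\log(z_h/\gamma)\le h\log(1+q)+Y.$$

With probability at least $1-\omega^{-1/2}$ we have $Y\le h\sqrt\omega$, and then $z_h\le\gamma K=N/q$. On that event, run $J$ agrees for $h$ slots with the run on $I(G)$, for every $G\ge N/q$. ∎

For divisible plays, define the tail of $X_k$ by the same formula for all real $x\in(1,N]$. The proof is unchanged.

**Proof of Theorem 1.** Let $G=\lceil N/q\rceil$. Under item 1 of Lemma 1, both $I(G)$ and $I(G+1)$ have $M\le K+o(N)\le N$. If $n\le h$, item 2 makes the two outputs equal, so one of them is wrong. Thus $1-o(1)\le2\delta\le1/2$, which fails for large $K$. Hence $n>h$.

For the second bound, draw $m$ uniformly from $\{1,2\}^K$. Give the learner $n$ independent samples of $\mathcal N(\mu m_k,\sigma^2)$ for each arm. These suffice to simulate any algorithm, since rewards from at most one play do not depend on $m$.

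The posterior is a product. The best success probability is therefore $(1-p)^K$, where $p\ge\frac14e^{-n\mu^2/(2\sigma^2)}$ is the Bayes error for one arm. From $e^{-pK}\ge1-\delta\ge e^{-2\delta}$ we get $p\le2\delta/K$, which gives the bound. ∎

**Proof of Theorem 2.** Let $\delta'=\delta/(16K)$. By (6), each probe in steps 1, 3 and 4 has error at most $\mu_k/100$, except with probability $2\delta'$. The probe of index $i$ has $z_i\ge2^i$. Its error is at most $\mu_kz_i/10$, except with probability $2(\delta')^{100\cdot2^{i/2}}$. These probabilities sum over all arms and probes to at most $\delta$. Assume that all the error bounds hold.

*Correctness.* If $z_i<m_k$, the probe returns at least $0.9\mu_kz_i$, so $i$ is not high. If $z_i\ge3m_k$, any probe returns at most $(\frac13+\frac1{10})\mu_kz_i$, so $i$ is high. The index selected in step 2 is either $0$ or follows an index found not to be high. Hence

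$$m_k\le u_k\le z_0+6m_k.$$

It follows that $\hat v_k=\mu_k(m_k+e_1)$, that $0.49m_k\le y_k\le m_k$, and that $\hat r_k=\mu_k(y_k+e_2)$, where $|e_1|,|e_2|\le0.01$. Therefore

$$\Big|\frac{y_k\hat v_k}{\hat r_k}-m_k\Big|=\frac{|y_ke_1-m_ke_2|}{y_k+e_2}\le\frac{y_k+m_k}{99y_k}<\frac12.$$

*Number of plays.* The loads probed in step 2 are distinct terms of a doubling sequence and are at most $z_0+3bm_k$. They use at most

$$2(z_0+3bm_k)+n_0z_0\sum_{i\ge0}2^{-i/2}$$

plays. The other steps use at most $n_0(z_0+8m_k)$. Since $Kz_0\le N$ and $M\le N$, the total over all arms is $O((b+n_0)N)$.

*Number of slots.* If a request does not fit, the plays already assigned exceed $N$ minus its size. They are also at least its size, by the order of service. Such a slot uses more than $N/2$ plays, so there are $O(b+n_0)$ such slots.

Every other slot serves the last arm to finish. Since $z_i=N$ once $2^i\ge2K$, that arm makes at most $\log_bK+s+O(1)$ probes in step 2. As $\sum_i2^{-3i/2}<2$, it needs at most $\log_bK+s+O(n_0)$ slots of service. Now apply (4). ∎

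### A.2 Regret Lower Bound Proofs

**Proof of Theorem 3.** Use Lemma 1 with unit means and $G=N-K-\lfloor N/\omega\rfloor$. Under item 1, $I(G)$ has $M\le N$. Under item 2, arm $J$ has shortfall at least

$$(1-c)(G-N/q)=(1-o(1))(1-c)(N-K)$$

in each of the first $\min\{T,h\}$ slots. Both items hold with probability $1-o(1)$. So some fixed $(X,J)$ satisfying item 1 has the claimed expected regret. ∎

**Proof of Theorem 4.** Let $g=\lfloor N/K\rfloor-1\ge N/(3K)$. Draw $m$ uniformly from $\{1,1+g\}^K$. Take Gaussian noise, a common mean $\mu$, and $c=\mu/2$. The regret in slot $t$ is then $\frac\mu2\sum_k|a_{k,t}-m_k|$.

For $\sigma>0$, choose $\mu=\min\{1,\sigma/(g\sqrt T)\}$. Two instances that differ only in $m_k$ give histories with KL divergence at most $T\mu^2g^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $|a-1|+|a-1-g|\ge g$ for every $a$, averaging gives $\mathbb E|a_{k,t}-m_k|\ge g/4$. Thus

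$$\mathrm{Reg}^*\ge\mu gKT/8\ge\tfrac1{24}\min\{NT,\sigma K\sqrt T\}.$$

Now choose $\mu=1$ instead. The first action is independent of $m$, so its expected regret is at least $Kg/4\ge N/12$. Using this for bounded $K$ and Theorem 3 for large $K$ gives $\mathrm{Reg}^*=\Omega(N\min\{T,L_K\})$. The average of the two lower bounds proves the theorem. ∎

### A.3 Regret Upper Bound Proof

We may assume $\sigma>0$, since replacing $\sigma=0$ by $1/\sqrt T$ adds only $O(K)=O(N)$ to the bound. Put

$$Q=KT\varepsilon+N(b+\log_bK).$$

By (4), it suffices to show $\mathrm{Reg}(T)=O(Q)$.

*Epoch* $i=0,1,\dots$ runs from the start of one screening to the start of the next. Its parameters $\lambda_i,\rho_i$ satisfy $\theta_i:=\lambda_i\rho_i=2^{-i}\rho_0$. If $\rho_0\le\varepsilon$, then $NT\le2KT\varepsilon$ and we are done, so assume $\rho_0>\varepsilon$. A screening with $\theta_i\le\varepsilon$ lasts at least $T$ slots. Hence every epoch has $\theta_i>\varepsilon/2$, and arms wake only in epochs with $\theta_i>\varepsilon$.

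The following facts hold on every run, by induction on the updates.

- The quantities $\lambda,\rho,R$ never increase, and $\sum_kw_k\le R\le16K\rho$.
- We have $c\le2\lambda$. An awake arm has $p_k\ge\lambda$, with equality while it climbs.
- An arm woken with $\rho\ge2$ already holds the reservation for its first test and starts it at once. A blocked arm has $w_k=0$.
- A first climbing test starts with $d\ge\rho/2$, and later ones start with $d\ge\rho$. Consequently every test has $\theta\ge\varepsilon/2$.

**Lemma 2.** *On every run, each arm starts $O(1)$ tests with step in any given interval $[x,2x]$. Summing over all tests of all arms,*

$$\sum\big(d+\theta n(\theta)\big)=O(Q),\qquad\sum\varepsilon^2/\theta=O(K\varepsilon).\tag{7}$$

**Proof.** Call a climbing test, other than the first, *capped* if $d=\rho+\lfloor R/8\rfloor$. This cap never increases. An arm's steps therefore grow by the factor $b$ until one is capped, and all its later climbing steps are capped.

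A capped test starts with $R/8\le d\le R$. If the arm continues to climb, $R$ has fallen by at least $d\ge R/8$. A trimming test has $w_k/3\le d\le w_k$, and either answer leaves at most $2w_k/3$ of the width. Each of the three kinds of steps is thus within constant factors of a sequence that changes at least geometrically. This proves the first claim.

The first steps sum to at most $N$. Every later climbing step is at most $b$ times the preceding YES step. All YES steps sum to at most $N$, because $\sum_k\ell_k\le N$. An arm's trimming steps sum to at most six times its last climbing step. Hence $\sum d=O(bN)$.

Finally, $\theta n(\theta)\le d+T\varepsilon(\varepsilon/\theta)^{1/2}$. For one arm, $p_k$ is fixed and $\theta\ge\varepsilon/2$. By the first claim, its sums of $(\varepsilon/\theta)^{1/2}$ and of $\varepsilon/\theta$ are $O(1)$. ∎

Call a slot *open* if some arm is asleep or climbing. Let $B_t=\sum_{k\text{ awake}}p_kw_k$ in slot $t$. The next lemma bounds the cost of contention.

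**Lemma 3.** *On every run, $\sum_tB_t=O(Q)$ and $\sum_{t\text{ open}}\lambda R=O(Q)$.*

**Proof.** An arm in a test has $p_kw_k\le3\theta$. An awake arm not in a test is blocked or has stopped trimming, so $p_kw_k\le3\varepsilon$. By (7),

$$\sum_tB_t\le6\sum\theta n(\theta)+3KT\varepsilon=O(Q).$$

In epoch $i$ we have $\lambda R\le16K\theta_i$. Screening slots therefore contribute at most

$$16K\sum_i\theta_in(\theta_i)=O(N+KT\varepsilon).$$

Slots with $\sum_{k\text{ awake}}w_k\ge R/8$ have $\lambda R\le8B_t$, so they contribute $O(Q)$. Call the remaining open slots *light*.

Just before a light slot, step 4 ran and changed nothing. Thus $K(\rho-1)\le R/8$. Also, some arm is climbing: otherwise an arm would be asleep, which implies $\lambda>c$, and the price would have been halved.

Sleeping arms have width $\rho-1$, so in a light slot

$$N-\sum_ku_k=R-\sum_kw_k>3R/4.$$

A blocked arm would force $N-\sum_ku_k\le2d-2\le2(\rho-1)+R/4\le R/2$. So no arm is blocked. No capped test is in progress either, since its width would be at least $R/8$. Every climbing arm is therefore in an uncapped test, and its step lies in $[\rho/2,\ 2K\rho]$.

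Choose an arm that is climbing in the last light slot of epoch $i$. Arms wake only at the end of a screening, so this arm is climbing in all light slots of the epoch. Its uncapped steps grow by the factor $b$, and a test lasts at most $2n(\lambda_id)$ slots. The number of light slots in the epoch is therefore

$$O\big(1+\log_bK+T(\varepsilon/\theta_i)^{3/2}\big).$$

Multiplying by $16K\theta_i$ and summing over $i$ gives $O(N(1+\log_bK)+KT\varepsilon)$. ∎

We now account for noise. There are three kinds of *error*:

- A screening leaves an arm asleep although $r_k(\rho)>3\lambda\rho$, or wakes it although $\mu_k<\lambda$.
- A test gives a *false YES*: it answers YES although $m_k\le y$.
- A test gives a *false NO*: it answers NO although $m_k\ge y+d$.

An arm is *sound* until its first error. A sound awake arm has $\mu_k\ge p_k$, and a sound trimming arm has $\ell_k\le m_k\le u_k$. For a test, let $\Delta=r_k(y+d)-r_k(y)\le d$, and let $\tau$ be the number of pairs it starts.

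**Lemma 4.** *Conditionally on the history at the start of a screening or test:*

1. *The screening of epoch $i$ errs on a given arm with probability $O((\varepsilon/\theta_i)^2)$. A false YES has probability $O((\varepsilon/\theta)^2)$.*
2. *On a sound arm, a false NO requires $\Delta=\mu_kd\ge\theta$, and has probability $O((\varepsilon/\Delta)^2)$.*
3. *$\Delta\,\mathbb E\tau\le\theta n(\theta)+d+16T\varepsilon^2/\theta$.*

**Proof.** For $x\ge\theta$ we have $n(\theta)x^2/\sigma^2\ge\sqrt{x/\varepsilon}$. Hence

$$\exp\big(-n(\theta)x^2/(16\sigma^2)\big)=O((\varepsilon/x)^2).\tag{8}$$

Waking an arm because $\lambda\le c$ is never an error. Any screening error therefore requires an average noise of size at least $\theta_i$. A false YES has $\Delta=0$ and requires a partial noise sum of at least $n(\theta)\theta/2$. A false NO on a sound arm has $\Delta=\mu_kd\ge\theta$ and requires a final noise sum below $-n(\theta)\Delta/2$. Items 1 and 2 follow from (6) and (8).

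Item 3 is immediate if $\Delta\le\theta$. Otherwise (6) gives $\mathbb P(\tau>j)\le e^{-j\Delta^2/(16\sigma^2)}$ for $j\ge n(\theta)\theta/\Delta$. So

$$\mathbb E\tau\le n(\theta)\theta/\Delta+1+16\sigma^2/\Delta^2.$$

Multiply by $\Delta$ and use $\sigma^2=T\varepsilon^2$. ∎

Let $D_k=(m_k-\ell_k)_+$. It never increases, and $\mu_kD_k$ bounds the shortfall of arm $k$ in a slot. Define two random variables that measure the damage done by errors:

- $H$ is the sum of $\theta$ over all false YES answers in the run.
- $\Gamma$ is the sum, over arms with an error, of $\mu_kD_k$ just after the arm's first error.

**Lemma 5.** *At all times, $\lambda\sum_k(\ell_k-m_k)_+\le H$, and*

$$Z:=\sum_{\substack{k\text{ sound,}\\ \text{asleep or climbing}}}\mu_kD_k\le24\lambda R+12H.\tag{9}$$

*Moreover, $\mathbb EH=O(K\varepsilon)$ and $\mathbb E\Gamma=O(K\varepsilon)$.*

**Proof.** Only a false YES increases $(\ell_k-m_k)_+$, and it does so by at most $d$. As $\lambda\le p_k$, the first inequality follows. Scarcity now gives

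$$\lambda\sum_kD_k=\lambda\Big(M-\sum_k\ell_k\Big)+\lambda\sum_k(\ell_k-m_k)_+\le\lambda R+H.\tag{10}$$

Consider an arm counted in $Z$. Let $j$ be the current epoch if it is asleep, and the epoch in which it woke otherwise. Then $\lambda_j=\lambda$ and

$$r_k(\rho_j)\le6\lambda\rho_j.$$

For $j=0$ this holds because $\mu_k\le1$. For $j>0$, the arm correctly stayed asleep in epoch $j-1$, so $r_k(\rho_j)\le r_k(\rho_{j-1})\le3\theta_{j-1}=6\theta_j$.

If $m_k\ge\rho_j/2$, it follows that $\mu_k\le12\lambda$. Otherwise $\rho_j>2$, and the arm has not finished its first test: NO would have ended its climb, and YES would have been an error. Then $w_k=\rho_j-1$ and $\mu_kD_k\le r_k(\rho_j)\le12\lambda w_k$. In both cases,

$$\mu_kD_k\le12\lambda(D_k+w_k).$$

Summing and using (10) proves (9).

Lemma 4(1) and (7) give $\mathbb EH=O(\mathbb E\sum\varepsilon^2/\theta)=O(K\varepsilon)$. To bound $\mathbb E\Gamma$, we classify each arm's first error.

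*A false YES.* It leaves $D_k=0$ and contributes nothing.

*A false NO while trimming.* It contributes at most $\mu_kw_k\le3\Delta$, with $w_k$ taken at the start of the test. By Lemma 4(2), the test's expected contribution is $O(\varepsilon^2/\Delta)=O(\varepsilon^2/\theta)$. By (7), these contributions sum to $O(K\varepsilon)$.

*An error in the screening of epoch $i$, or a false NO in a climbing test started in epoch $i$.* The arm is counted in $Z$ at the start of that epoch, and it contributes at most its term in $Z$. Its climbing tests started in the epoch have $\theta\ge\theta_i/2$. By Lemma 4 and the first claim of Lemma 2, such a first error has probability $O((\varepsilon/\theta_i)^2)$, given the history at the start of the epoch. By (9), the total expected contribution is

$$\sum_{i:\ \theta_i>\varepsilon/2}O\big((\varepsilon/\theta_i)^2(K\theta_i+\mathbb EH)\big)=O(K\varepsilon).\qquad∎$$

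**Proof of Theorem 5.** We split (5) into four parts.

1. *Overflow.* We have $c(a_{k,t}-m_k)_+\le2\lambda\big(w_k+(\ell_k-m_k)_+\big)$. The overflow in slot $t$ is therefore at most $2\lambda R\,\mathbb 1\{t\text{ open}\}+2B_t+2H$.
2. *Shortfall of sound sleeping and climbing arms.* By (9), this is at most $24\lambda R\,\mathbb 1\{t\text{ open}\}+12H$ in slot $t$.
3. *Shortfall of arms that are no longer sound.* This is at most $\Gamma$ per slot.
4. *Shortfall of sound trimming arms.* Outside a test, such an arm receives $u_k\ge m_k$ plays and has no shortfall. In a test, $u_k-y\le3d$, so concavity bounds its shortfall per slot by $r_k(u_k)-r_k(y)\le3\Delta$. The whole test contributes at most $6\Delta\tau$.

By Lemmas 3 and 5, the first three parts have expected total $O(Q+T\,\mathbb EH+T\,\mathbb E\Gamma)=O(Q)$. By Lemma 4(3) and (7), so does the fourth. The minimax statement follows from Theorem 4 and $\mathrm{Reg}(T)\le NT$. ∎

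### A.4 General Constraints Proof

**Proof of Theorem 6.** Let $K$ be large, $\eta=(\log\log K)^{-1/2}$ and $\alpha=1/(\eta\log K)$. For $d\in\mathbb R_{\ge0}^K$, put

$$\Phi(d)=\Big(\sum_kd_k^{1-\alpha}\Big)^{1/(1-\alpha)},\qquad A=K^{\alpha/(1-\alpha)}.$$

Then $\|d\|_1\le\Phi(d)\le A\|d\|_1$.

*The algorithm.* Start with the vector $\ell_1=0$ and the set $U_1=[K]$. In slot $t$, let $d_t$ maximize $\Phi$ over

$$\mathcal D_t=\{d\ge0:\ \operatorname{supp}d\subseteq U_t,\ \ell_t+d\in P\}.$$

Play $\ell_t+d_t$. The rewards reveal the coordinatewise minimum $\ell_{t+1}=\min\{\ell_t+d_t,m\}$. Let $U_{t+1}$ consist of the arms of $U_t$ that served all their plays.

Outside $U_t$, the vector $\ell_t$ equals $m$, so $m-\ell_t\in\mathcal D_t$. The sets $\mathcal D_t$ are convex, and they decrease because $P$ is down-closed. Let $R_t=\max_{d\in\mathcal D_t}\|d\|_1$. The regret in slot $t$ is at most

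$$(1-c)\|m-\ell_t\|_1+c\|d_t\|_1\le R_t.$$

We also have $R_t\le\Phi(d_t)\le AR_t$.

*One step.* Write $d=d_t$ and $d'=d_{t+1}$. The function $\sum_kx_k^{1-\alpha}$ has nonpositive derivative at $d$ in the direction $d'-d$. Hence $d'_k=0$ wherever $d_k=0$, and, summing over the support of $d$,

$$\sum_kd'_kd_k^{-\alpha}\le\sum_kd_k^{1-\alpha}.$$

Since $d'$ is supported on $U_{t+1}$, Hölder's inequality gives

$$\sum_k(d'_k)^{1-\alpha}\le\Big(\sum_kd'_kd_k^{-\alpha}\Big)^{1-\alpha}\Big(\sum_{k\in U_{t+1}}d_k^{1-\alpha}\Big)^\alpha.$$

With $e_t=\sum_{k\in U_{t+1}}d_{t,k}$, these inequalities yield

$$\Phi(d_{t+1})\le\Phi(d_t)^{1-\alpha}(Ae_t)^\alpha.\tag{11}$$

Slot $t$ raises $\|\ell_t\|_1$ by at least $e_t$. Thus $\sum_{t\ge s}e_t\le\|m-\ell_s\|_1\le R_s$ for every $s$.

*Many steps.* Suppose that $R_{s+n}>\eta R_s$. Then $\Phi(d_t)>\eta R_s$ for $s\le t\le s+n$. By (11) and the inequality of arithmetic and geometric means,

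$$\eta R_s<AR_s\prod_{t=s}^{s+n-1}\Big(\frac{Ae_t}{\eta R_s}\Big)^\alpha\le AR_s\Big(\frac A{\eta n}\Big)^{\alpha n}.$$

Taking logarithms,

$$\alpha n\big(\log n-\log(A/\eta)\big)<\log(A/\eta).$$

Our parameters satisfy $\log(A/\eta)=(1+o(1))\alpha\log K=o(\log\log K)$. If $n\ge L_K$, the bracket is at least $(1-o(1))\log\log K$, so $n\le(1+o(1))L_K$.

Hence there is an integer $n^*=(1+o(1))L_K$, depending only on $K$, such that $R_{s+n^*}\le\eta R_s$ for all $s$. Since $R_1=N$,

$$\mathrm{Reg}(T)\le\sum_{t\ge1}R_t\le\frac{n^*N}{1-\eta}=(1+o(1))NL_K.\qquad∎$$
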